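# On the limits of convex relaxations for minimum cost sparsest input-connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Balachandran and Chatterjee gave a 2-approximation for choosing a cheapest set of input-connections that keeps a linear system structurally controllable. We study how far this can be improved by linear or semidefinite programs whose feasible region depends on the system but not on the costs. For fixed $\varepsilon\in(0,1)$, large $q$ and $m\ge q^{12}$, we construct systems with at most $m$ inputs, $m^2$ states and $q$ source components on which ratio $2-\varepsilon$ requires size $m^{\Omega(q^{\varepsilon/38})}$. Under a bound on the number of source components, programs of polynomial size therefore beat the factor 2 only when that bound is constant. For the cheapest among the sparsest sets, every constant ratio requires size $m^{\Omega(q)}$ when $q$ is large and $m\ge q^2$; an exact linear program matches this up to the constant in the exponent. All bounds are unconditional. For $q=O(\log m)$, the instances that witness them can be solved exactly in randomized polynomial time.

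*Keywords:* structural controllability, matching, extended formulations, semidefinite programming.

## 1. Introduction

In a large network, the actuators and the states that each of them can reach are often fixed in advance. The designer only decides which of the permitted connections to use. Dey, Balachandran and Chatterjee [1] attach a cost to each connection and pose two problems. Problem $(\mathcal P_1)$ asks for a cheapest set of connections that preserves structural controllability, and $(\mathcal P_2)$ asks for a cheapest set among the sparsest ones. They solve both when the state bipartite graph has a perfect matching, and when the state digraph is strongly connected or a rooted tree. For general systems they approximate $(\mathcal P_1)$ within a factor 2.

Strongly connected digraphs and rooted trees have a single source component. The factor 2 is certified by a small linear program, and later exact results also rest on linear programming [2]. One might therefore expect a stronger convex program to do better, at least on systems with few source components.

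We show that it cannot, once the number $q$ of source components grows at any rate. *The programs considered may depend on the system in an arbitrary way, but the costs enter only through the objective.* Our results are the following.

- For $(\mathcal P_1)$, linear programs of polynomial size are exact when $q$ is bounded. When $q$ is allowed to be unbounded, no semidefinite programs of polynomial size guarantee a fixed ratio below 2.
- For $(\mathcal P_2)$, no constant ratio is possible in the unbounded case. Approximation costs essentially as much as an exact formulation.
- Both problems can be solved in randomized time $2^q$ times a polynomial, for polynomially bounded integer costs. For $q$ at most logarithmic, the lower bounds thus concern tractable instances.

We fix the model and discuss earlier work in §2, and collect known tools in §3. The results and the construction appear in §4, and examples in §5. All proofs are in §6.

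## 2. Problem Formulation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_F$ for the indicator vector of a set $F$. The cone of real positive semidefinite (psd) matrices of order $r$ is $\mathbb S^r_+$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm.

### 2.1. Model of the linear system

Let $A\in\{0,\star\}^{d\times d}$ and $B\in\{0,\star\}^{d\times m}$ be the zero patterns of the state and input matrices of a linear time-invariant system. The pair $(A,B)$ is *structurally controllable* if some numerical realization of it is controllable. All given pairs are assumed to have this property.

The digraph $G(A)$ has an arc $v_j\to v_i$ when $A_{ij}=\star$. The set $E_B$ of *input-connections* contains $u_j\to v_i$ when $B_{ij}=\star$. A strongly connected component of $G(A)$ that no arc enters from outside is a *source component* (SSCC).

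The bipartite graph $\Gamma(A,B)$ joins a row and a column of $[A\ B]$ when their entry is $\star$, and $\Gamma(A)$ is defined likewise. An *SDR* is a matching of $\Gamma(A,B)$ that covers all $d$ rows. The *deficiency* $\delta$ is $d$ minus the size of a maximum matching of $\Gamma(A)$.

### 2.2. Problem statement

Let $\mathcal K_1$ be the family of sets $F\subseteq E_B$ such that the system remains structurally controllable when only $F$ is kept. Let $\mathcal K_2$ consist of the members of $\mathcal K_1$ of least cardinality. For costs $w\ge0$ on $E_B$ and $i\in\{1,2\}$, the problems of [1] are
$$\mathrm{OPT}_i(w)=\min_{F\in\mathcal K_i}w(F).\tag{$\mathcal P_i$}$$

A *relaxation of $(\mathcal P_i)$ of size $r$* is a set $\mathcal Q=\pi(\mathcal L\cap\mathbb S^r_+)\subseteq\mathbb R^{E_B}$ that contains $\mathbf 1_F$ for all $F\in\mathcal K_i$. Here $\mathcal L$ is an affine subspace and $\pi$ is an affine map. The relaxation is *linear* if $\mathcal L$ consists of diagonal matrices. It has *ratio* $\rho\ge1$ if
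$$\inf_{\xi\in\mathcal Q}w^\top\xi\ \ge\ \mathrm{OPT}_i(w)/\rho\qquad\text{for all }w\ge0,$$
and it is *exact* if it has ratio 1. We do not require that $\mathcal L$ or $\pi$ be efficiently computable.

**Remark 2.1.** Require that $\xi$ dominate the input part of a fractional SDR, and that it put weight at least 1 on the connections entering each SSCC. The value of this linear program is at least the cost of a cheapest SDR, and at least the cost of entering all SSCCs. The union of these two solutions is feasible, as in [1, Theorem 4.15]. Hence ratio 2 is attained for $(\mathcal P_1)$ in polynomial size.

**Related work:** With an unconstrained input matrix and costs attached to states, the design problem is solvable in polynomial time [3]. Zhang, Xia and Zhan [2] give exact linear programs when the inputs are grouped by source components. If state-connections must also be selected, the problem is NP-hard [4]. Chekuri et al. [5] prove conditional hardness for the related problem of maximizing a submodular function over bipartite perfect matchings. We know of no earlier size lower bound for $(\mathcal P_1)$ or $(\mathcal P_2)$.

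The closest lower bounds concern matching polytopes. Rothvoss [6] proved an exponential bound for linear formulations in general graphs. Sinha [7] treated ratio $1+\varepsilon$, where the exponent grows only as the ratio approaches 1. Jia, Svensson and Yuan [8] proved an exponential bound for exact linear formulations of bipartite matchings with a prescribed, linear number of red edges. For semidefinite programs, Lee, Raghavendra and Steurer [9] introduced the transfer of sum-of-squares degree bounds to size bounds. Exponential bounds were recently obtained for perfect matchings [10] and for constraint satisfaction [11].

Padding a hard instance of size $q$ gives a bound that depends on $q$ alone, which says nothing when $q$ grows slowly. We need the size of the system in the base, a growing function of $q$ in the exponent, and a gap close to 2, all at once.

Several ideas are borrowed. Our costs come from vertex labellings, as do the inequalities of [8]. The recursion in Lemma 4.7 is in the spirit of Halperin and Krauthgamer [12]. Lemma 4.10 is a transfer statement of the kind developed in [9, 10, 11]; we claim no novelty for the principle, and prove the form that we need. The two upper bounds are applications of standard methods, namely hashing in extended formulations [13] and inclusion–exclusion over determinants [14].

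## 3. Background

**Theorem 3.1** ([15]; see [1, §3]). *A set $F$ belongs to $\mathcal K_1$ if and only if $F$ enters every SSCC and some SDR uses only input-connections from $F$.*

In particular, $\delta\le m$. The next result is the sum-of-squares lower bound for parity equations.

**Theorem 3.2** (Grigoriev [16], Schoenebeck [17]). *There are an integer $a\ge2$ and a constant $\gamma_0\in(0,1)$ with the following property. For every large $K$ there is a system of $aK$ equations $\alpha_i\alpha_j\alpha_l=b$ in unknowns $\alpha\in\{\pm1\}^K$, each with three distinct variables and $b\in\{\pm1\}$, such that:*

1. *Every assignment violates at least $4/9$ of the equations.*
2. *There is a linear functional $\tilde{\mathbb E}$ on real functions of $\alpha$, with $\tilde{\mathbb E}1=1$ and absolute value at most 1 on each monomial, such that*
$$\tilde{\mathbb E}\,g^2\ge0,\qquad \tilde{\mathbb E}\,[(\alpha_i\alpha_j\alpha_l-b)\,g]=0$$
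*for every equation and every polynomial $g$ of degree at most $\gamma_0K$.*

Expanding in monomials gives $|\tilde{\mathbb E}g|\le2^K\max|g|$ for every $g$. The following two facts are also known. We include their short proofs in §6.

**Lemma 3.3** (cf. [18, 19]). *Let $\mathcal Q$ be a relaxation of size $r$. Take finitely many affine functions $f_x$ that are non-negative on $\mathcal Q$, and finitely many points $\xi_y\in\mathcal Q$. Then $f_x(\xi_y)=\langle U_x,W_y\rangle$ for psd matrices with $\|U_x\|_F\le r+1$ and $\|W_y\|_F\le\max_x f_x(\xi_y)$.*

**Lemma 3.4** (cf. [20]). *Any psd matrices $S,S'$ of the same order satisfy $\|(S-S')^2\|_F\le\|S^2-S'^2\|_F$.*

## 4. Main Results

### 4.1. Systems with few source components

The tractable classes of [1] have $\delta=0$ or a single SSCC. The following formulation covers both cases.

**Proposition 4.1.** *Let $(A,B)$ have $q$ SSCCs and put $\mu=\min\{q,\delta\}$. Then $(\mathcal P_1)$ and $(\mathcal P_2)$ have exact linear relaxations of size $(4\delta\mu)^\mu(d+m)^{O(1)}$, where $0^0=1$.*

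Here $q$ appears in the exponent of $\delta$. An algebraic algorithm avoids this.

> **Algorithm 1: computing $\mathrm{OPT}_1(w)$ for integer costs**
>
> 1. Append $m$ rows of stars to $[A\ B]$. Replace the stars by distinct indeterminates, and multiply the entry of each $e\in E_B$ by $t^{w(e)}$. Call this square matrix $Z$.
> 2. With further indeterminates $\zeta_e$, let $\Phi=\det Z\cdot\prod_{e\in E_B}(1+\zeta_et^{w(e)})$.
> 3. For a set $\mathcal J$ of SSCCs, let $\Phi_{\mathcal J}$ arise from $\Phi$ by setting to zero both indeterminates of every connection that enters a member of $\mathcal J$.
> 4. Substitute random integers for all indeterminates except $t$, and return the least exponent of $t$ in $\sum_{\mathcal J}(-1)^{|\mathcal J|}\Phi_{\mathcal J}$.

**Proposition 4.2.** *For systems with $q$ SSCCs and integer costs at most $w_{\max}$, both problems can be solved with high probability in time $2^q(d+m+w_{\max})^{O(1)}$.*

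### 4.2. General case

Our main result says that convex relaxations cannot imitate Algorithm 1, even if they only aim to improve on the factor 2.

**Theorem 4.3.** *For every integer $h\ge1$ there is $\gamma_h>0$ with the following property. Let $q\ge1/\gamma_h$ and $m\ge q^{6-5/h}/\gamma_h$ be integers. There is a structurally controllable pair with at most $q$ SSCCs, $m$ inputs and $m^2$ states for which every relaxation of $(\mathcal P_1)$ with ratio*
$$\rho_h=2-\frac{37}{h+37}$$
*has size at least*
$$\Big(\frac{m}{q^{6-5/h}}\Big)^{\gamma_h\,q^{1/h}}.$$
*This holds even if the ratio is required only for integer costs at most $q$.*

For the sparsest version, the ratio can be traded only against the size itself.

**Theorem 4.4.** *Let $q\ge1/\gamma_1$ and $m\ge q/\gamma_1$. For the pair of Theorem 4.3 with $h=1$, every relaxation of $(\mathcal P_2)$ with size $r$ and ratio $\rho$ satisfies*
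$$r\rho\ \ge\ (m/q)^{\gamma_1q}.$$
*This holds even if the ratio is required only for costs in $\{0,1\}$.*

**Corollary 4.5.** *In (a) and (b), $q$ is large, and "size" means the least size needed in the worst case over pairs with at most $q$ SSCCs, $m$ inputs and $m^2$ states.*

*(a) For fixed $\varepsilon\in(0,1)$ and $m\ge q^{12}$, ratio $2-\varepsilon$ for $(\mathcal P_1)$ needs size $m^{\Omega(q^{\varepsilon/38})}$.*

*(b) For $m\ge q^2$, the size is $m^{\Theta(q)}$ for $(\mathcal P_1)$ with any ratio in $[1,39/38]$, and for $(\mathcal P_2)$ with any fixed ratio.*

*(c) Let $q(\cdot)$ be non-decreasing, and consider all pairs with at most $q(d+m)$ SSCCs. Fix $\rho\in[1,2)$. These pairs have polynomial-size relaxations of $(\mathcal P_1)$ with ratio $\rho$ if and only if $q(\cdot)$ is bounded. The same holds for $(\mathcal P_2)$ and every fixed $\rho\ge1$.*

These results do not restrict methods that adapt the program to the costs, such as cutting planes. We also do not know whether the exponent $q^{1/h}$ can be improved for $h\ge2$.

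### 4.3. The hard systems

From now on $h$ is fixed, and implied constants may depend on $h$. We first construct a small instance that deceives low-degree sums of squares. We then hide it in the costs of a much larger system with the same number of source components, up to one.

#### 4.3.1. From bipartite graphs to systems

Let $H$ be a bipartite multigraph with a perfect matching, and let its edges be partitioned into non-empty *classes*. Order each class cyclically, and write $e^-$ for the predecessor of $e$.

The system of $H$ has one input for each left vertex, one state $v_e$ for each edge $e$, and one state for each right vertex. For each edge $e$ there are arcs from $v_{e^-}$ to $v_e$ and from $v_{e^-}$ to the right end of $e$. There is also one input-connection, from the left end of $e$ to $v_e$, which we identify with $e$.

**Lemma 4.6.** *This system has one SSCC for each class. A set $F$ lies in $\mathcal K_1$ if and only if it meets every class and contains a perfect matching of $H$.*

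#### 4.3.2. A coloured digraph

A *layered* digraph has one first node and one last node, and each arc leads from a layer to the next. A *route* is a path from the first node to the last. Fix equations as in Theorem 3.2, and put $p_j=36/(36+j)$.

**Lemma 4.7.** *There is a layered digraph $D$, with in- and out-degrees at most 4, whose nodes are coloured with $\bar q=\Theta(K^h)$ colours so that:*

1. *Each colour is carried by at least one and at most $3^h$ nodes.*
2. *Every route has exactly $\bar q$ nodes but at most $p_h\bar q$ distinct colours.*
3. *There are routes $P(\alpha)$, $\alpha\in\{\pm1\}^K$, such that membership of a given node in $P(\alpha)$ depends on at most $2h$ variables.*
4. *Each colour has a set of fewer than $2^h$ equations such that it occurs exactly once on $P(\alpha)$ whenever $\alpha$ satisfies them.*

Add to $D$ two uncoloured nodes $s$ and $t$, an arc from $s$ to the first node, and an arc from the last node to $t$. Extend all routes by these two arcs.

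#### 4.3.3. Boxes and wires

Let $n$ be a positive integer. For each colour $c$ take an *entry box* and an *exit box*. These $\ell=2\bar q$ boxes are called *ordinary*. There are also a special exit box for $s$ and a special entry box for $t$. Boxes are joined by directed *wires*:

- The *colour wire* of $c$ runs from the entry box of $c$ to its exit box.
- For each arc $(u,v)$, an *arc wire* runs from the exit box of the colour of $u$ to the entry box of the colour of $v$. The special boxes are used when $u=s$ or $v=t$.

An ordinary box meets at most $\kappa=4\cdot3^h$ arc wires.

We now define $H$. Every box has one left vertex for each outgoing wire and one right vertex for each incoming wire. An ordinary box has $n$ further vertices on each side. Inside each box, join all left vertices to all right vertices. For each wire, join all left vertices of its tail box to all right vertices of its head box, keeping parallel edges distinct.

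The edges of the colour wire of $c$ form class $c$, and all other edges form class 0. The system of $H$ has $\bar q+1$ SSCCs, whatever the value of $n$.

**Costs.** Let $\Sigma_c$ consist of the nodes of colour $c$ and a blank symbol $\circ$, so that $|\Sigma_c|\le\kappa$. A *labelling* $x$ gives each vertex in the two boxes of $c$ a label from $\Sigma_c$. We require that, in each ordinary box, every non-blank label occurs equally often on the two sides. The vertices of the special boxes are always labelled $s$ and $t$.

An edge is *admissible* for $x$ in the following cases:

- It lies inside a box, and its ends have equal labels.
- It lies on a colour wire, and its ends have equal non-blank labels.
- It lies on the wire of an arc $(u,v)$, and its left and right labels are $(u,v)$ or $(\circ,\circ)$.

Let $N_x$ be the set of inadmissible edges, and define
$$w_x(e)=\mathbf 1[e\text{ is not in class }0]+\bar q\cdot\mathbf 1[e\in N_x].$$

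**Solutions.** An *arrangement* $y$ chooses two bijections in every ordinary box. The first is between the left vertices and $[n]\sqcup\{\text{outgoing wires}\}$. The second is between the right vertices and $[n]\sqcup\{\text{incoming wires}\}$. The two vertices assigned the same number form an *inner pair*. A vertex assigned to a wire is a *terminal* of that wire, and so is the vertex of a special box.

Let $M_y$ consist of the edges inside boxes that join inner pairs, together with the edge of each wire that joins its two terminals. This is a perfect matching that meets every class, and it meets each class $c\ne0$ exactly once. By Lemma 4.6, $M_y\in\mathcal K_2$. Writing $\mathrm{bad}(x,y)=|M_y\cap N_x|$, we have
$$w_x(M_y)=\bar q+\bar q\cdot\mathrm{bad}(x,y).\tag{4.1}$$

**Lemma 4.8.** *Every labelling $x$ satisfies $\mathrm{OPT}_1(w_x)\ge(2-p_h)\bar q$ and $\mathrm{OPT}_2(\mathbf 1_{N_x})\ge1$.*

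**Options.** An *option* for an ordinary box prescribes the labels of its terminals. Option 0 makes them all blank. There is one further option for each arc wire $(u,v)$ at the box. It labels the terminal of that wire and the terminal of the colour wire by $v$ in an entry box, and by $u$ in an exit box. All other terminals stay blank. Thus a non-zero option gives one left and one right terminal the same label.

Given $y$ and a vector $z$ of options, one for each ordinary box, we obtain a random labelling $x$ as follows. The terminals are labelled as $z$ prescribes. Each inner pair independently receives a uniform label from its alphabet $\Sigma_c$, placed on both of its vertices. The edges joining inner pairs are then admissible. Hence $\mathrm{bad}(x,y)$ depends only on $z$, and we denote it by $\mathrm{bad}(z)$.

**Lemma 4.9.** *Put $J=10h\cdot3^h$. For large $K$ there are option vectors $z(\alpha)$, each entry of which depends on at most $J$ variables, such that $\tilde{\mathbb E}\,\mathrm{bad}(z(\alpha))=0$.*

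The last lemma turns a psd factorization into a low-degree sum of squares. Its error decreases as a power of $n$, which puts the size of the system into the base of our bounds.

**Lemma 4.10.** *Let $k\in[\ell]$ and $\theta=k/\ell$, and assume $\theta^5n\ge2\kappa^3$. Suppose that, for some real $\varepsilon_0$ and all $x,y$,*
$$\mathrm{bad}(x,y)-\varepsilon_0=\langle U_x,W_y\rangle,$$
*where $U_x,W_y$ are psd and $\|U_x\|_F\|W_y\|_F\le\beta$. Then there is a function $g$ with*
$$|\mathrm{bad}(z)-\varepsilon_0-g(z)|\le2\beta\Big(\frac{2e^{10}\kappa^3}{\theta^5n}\Big)^{k/4}\qquad\text{for all }z.$$
*Moreover, $g$ is a sum of squares of linear combinations of functions that each depend on at most $k$ entries of $z$.*

## 5. Illustrative examples

*Example 1.* Let $H$ be a 4-cycle, and take its two perfect matchings as the classes. The system of §4.3.1 is
$$A=\begin{bmatrix}0&\star&0&0&0&0\\ \star&0&0&0&0&0\\0&0&0&\star&0&0\\0&0&\star&0&0&0\\0&\star&\star&0&0&0\\ \star&0&0&\star&0&0\end{bmatrix},\qquad B=\begin{bmatrix}\star&0\\0&\star\\ \star&0\\0&\star\\0&0\\0&0\end{bmatrix}.$$
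Its SSCCs are $\{v_1,v_2\}$ and $\{v_3,v_4\}$. Every SDR uses both connections into one of them, so the optimum for unit costs is 3. The program of Remark 2.1 accepts the vector with all entries $1/2$, of cost 2. Here the single inequality $\sum_e\xi_e\ge3$ closes the gap. Theorem 4.3 shows that polynomially many repairs do not suffice in general, even with extra variables.

*Example 2.* Take $q=\lfloor\log_2m\rfloor$ in Theorems 4.3 and 4.4. Proposition 4.2 solves the resulting instances exactly in randomized time $m^{O(1)}$. Nevertheless, ratio $2-\varepsilon$ for $(\mathcal P_1)$ needs size $m^{\Omega((\log m)^{\varepsilon/38})}$. For $(\mathcal P_2)$, even ratio $m$ needs size $m^{\Omega(\log m)}$.

## 6. Appendix

*Proof of Lemma 3.3.* Restrict to the smallest face of $\mathbb S^r_+$ that contains $\mathcal L\cap\mathbb S^r_+$. This face is a psd cone of order at most $r$, and $\mathcal L$ meets its relative interior. By conic duality, $f_x\circ\pi=\langle U,\cdot\rangle+u$ on the feasible set, for some psd $U$ and $u\ge0$. Put $U_x=\mathrm{diag}(U,u)$ and $W_y=\mathrm{diag}(X_y,1)$, where $X_y$ is a feasible preimage of $\xi_y$.

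Compress all these matrices to the sum of the ranges of the $U_x$. Let $\bar U$ maximize the determinant over the convex hull of the $U_x$. It is positive definite, so we may replace $U_x$ by $\bar U^{-1/2}U_x\bar U^{-1/2}$ and $W_y$ by $\bar U^{1/2}W_y\bar U^{1/2}$. The maximizer is now $I$. Differentiating the determinant in the direction $U_x-I$ gives $\mathrm{tr}\,U_x\le r+1$. Also, $\mathrm{tr}\,W_y=\langle I,W_y\rangle$ is a convex combination of the values $f_x(\xi_y)$. Finally, the Frobenius norm of a psd matrix is at most its trace. ∎

*Proof of Lemma 3.4.* Let $u$ be a unit eigenvector of $S-S'$ with eigenvalue $\sigma$. Since $S^2-S'^2=S(S-S')+(S-S')S'$,
$$|u^\top(S^2-S'^2)u|=|\sigma|\,u^\top(S+S')u\ge\sigma^2.$$
Square this inequality and sum over an orthonormal eigenbasis. ∎

*Proof of Proposition 4.1.* Let $E_{\mathcal S}$ be the set of connections entering the SSCC $\mathcal S$. If $\delta=0$, the constraints $\xi\ge0$ and $\xi(E_{\mathcal S})\ge1$ are exact for $(\mathcal P_1)$. Assume now $\delta\ge1$.

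Take maps $\varphi$ from the inputs to $\{0,\dots,\mu\}$ and $\psi$ from the SSCCs to $[\mu]$. For each $j\in[\mu]$, merge the inputs in $\varphi^{-1}(j)$ into one vertex of $\Gamma(A,B)$. Let $\xi'$ range over the fractional SDRs of the merged multigraph, which form an integral polytope. Let $E'_{\mathcal S}\subseteq E_{\mathcal S}$ contain the connections from inputs in $\varphi^{-1}(\psi(\mathcal S))$, so that $\xi'(E'_{\mathcal S})\le1$. Let $\xi''\ge0$ be supported on $\bigcup E_{\mathcal S}$ and satisfy
$$\xi''(E_{\mathcal S})=1-\xi'(E'_{\mathcal S})\qquad\text{for every }\mathcal S.$$
Let $\mathcal Q_{\varphi,\psi}$ be the set of all vectors $\xi'|_{E_B}+\xi''$.

For $w\ge0$, minimizing over $\xi''$ leaves an affine function of $\xi'$. So if $\mathcal Q_{\varphi,\psi}$ is non-empty, the minimum is attained with $\xi'$ and $\xi''$ integral. The support of that minimizer lies in $\mathcal K_1$, so the minimum is at least $\mathrm{OPT}_1(w)$.

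Now let $F\in\mathcal K_1$, and take an SDR for $F$ with the fewest input-connections. It has exactly $\delta$ of them, since an augmenting path in $\Gamma(A)$ would free one. Let $\mathcal S_1,\dots,\mathcal S_{\mu'}$ be the SSCCs that it enters, so that $\mu'\le\mu$, and choose one of its connections $e_j$ into each $\mathcal S_j$. Call $(\varphi,\psi)$ *good for $F$* if

- $\varphi$ sends the input of $e_j$ to $j$, and $\psi(\mathcal S_j)=j$, for every $j\le\mu'$;
- $\varphi$ sends all other inputs of the SDR to 0.

In this case $\mathbf 1_F$ dominates a point of $\mathcal Q_{\varphi,\psi}$. Indeed, take the SDR for $\xi'$, and let $\xi''$ select one connection of $F$ into each remaining SSCC.

Choose $\psi$ uniformly. Independently for each input, let $\varphi$ take each non-zero value with probability $1/(2\delta)$. The pair is good for $F$ with probability at least
$$(2\delta\mu)^{-\mu}\big(1-\tfrac{\mu}{2\delta}\big)^{\delta}\ge(4\delta\mu)^{-\mu}.$$
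Since $|\mathcal K_1|\le2^{|E_B|}$, some list of $(4\delta\mu)^\mu|E_B|$ pairs contains a good pair for every $F$. Take the convex hull of the corresponding polytopes by Balas's construction [21], which adds their sizes up to a polynomial factor, and add the non-negative orthant. The result is exact for $(\mathcal P_1)$.

In both cases the polyhedron obtained is $\mathrm{conv}\{\mathbf 1_F:F\in\mathcal K_1\}$ plus the orthant. Its face on which $\sum_e\xi_e$ is least is exact for $(\mathcal P_2)$. ∎

*Proof of Proposition 4.2.* A term of $\Phi$ consists of an SDR, a completion of it to a perfect matching of $Z$, and a set of further connections. Distinct terms have distinct monomials. The alternating sum keeps exactly those terms whose connections enter all SSCCs. Each surviving term yields a member of $\mathcal K_1$ whose cost is at most its degree in $t$. Conversely, every $F\in\mathcal K_1$ yields a surviving term of degree $w(F)$. So the least degree is $\mathrm{OPT}_1(w)$.

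By the Schwartz–Zippel lemma, substitution from a polynomially large range preserves this degree with high probability. After substitution, each $\Phi_{\mathcal J}$ is computable in time polynomial in $d+m+w_{\max}$. To find an optimal set, delete connections one at a time whenever the optimum is unchanged. For $(\mathcal P_2)$, first add $|E_B|w_{\max}+1$ to every cost. ∎

*Proof of Lemma 4.6.* The states of each class form a directed cycle that no other arc of $G(A)$ enters. Every right vertex receives an arc from one of these cycles. Hence the cycles are the SSCCs.

Let $M\subseteq F$ be a perfect matching. For $e\in M$, match the row of $v_e$ to its input, and the row of the right end of $e$ to the column of $v_{e^-}$. For $e\notin M$, match the row of $v_e$ to the column of $v_{e^-}$. This is an SDR.

Conversely, an SDR matches the row of each right vertex to the column of $v_{e^-}$ for some edge $e$ at that vertex. The row of $v_e$ must then be matched to its input. These edges therefore lie in $F$ and have distinct left ends, so they form a perfect matching. Theorem 3.1 completes the proof. ∎

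*Proof of Lemma 4.7.* We first build a digraph with a constant gap, and then amplify the gap.

*Step (i): the base digraph $D^\circ$.* Place in series one stage for each variable that occurs in an equation, and one stage for each equation. Put a junction node between consecutive stages and at both ends, and give each junction its own colour. The other colours are the triples $(e,i,b)$, where $e$ is an equation, $i$ is one of its variables and $b=\pm1$.

- The stage of variable $i$ has two parallel branches, indexed by $b=\pm1$. Branch $b$ is a path with the colours $(e,i,-b)$, for all equations $e$ containing $i$.
- The stage of equation $e$ has four parallel branches, indexed by the assignments $\sigma$ of its three variables that satisfy it. Branch $\sigma$ is a path with the three colours $(e,i,\sigma_i)$.

The number $q^\circ$ of colours lies between $6aK$ and $8aK$, and every route has $q^\circ$ nodes. Each colour is on at most three nodes. Give type 2 to the nodes in equation branches, and type 1 to all others. A route contains at most one node of any given colour and type.

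The variable branches of a route define an assignment $\alpha$. If $\alpha$ violates $e$, the branch chosen for $e$ has $\sigma_i=-\alpha_i$ for some $i$, and the colour $(e,i,-\alpha_i)$ occurs twice. So at least $4aK/9\ge q^\circ/18$ colours occur twice on every route.

Let $P^\circ(\alpha)$ take branch $\alpha_i$ for variable $i$. For each equation, let it take the branch that agrees with $\alpha$ on the first two variables. Membership of a node then depends on at most two variables. If $\alpha$ satisfies $e$, each of the six colours of $e$ occurs exactly once.

*Step (ii): a mixing graph.* Put $\eta=p_h^2/2$ and $\Delta=\lceil\eta^{-2}\rceil$. For every non-empty finite set $C$ there is a $\Delta$-regular bipartite multigraph on two copies of $C$ with this property: sets of densities $a_1$ and $a_2$ on the two sides span at least a fraction $a_1a_2-\eta$ of the edges. To see this, take $\Delta$ independent random perfect matchings. By Hoeffding's bound for sampling without replacement, a given pair of sets fails with probability at most $e^{-2\eta^2\Delta|C|}<4^{-|C|}$.

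*Step (iii): the recursion.* Let $D_0$ be a single coloured node. Given $D_j$ with $j<h$, let $\Lambda$ be a mixing graph on its colours. The colours of $D_{j+1}$ are the pairs $(c,f)$, where $c$ is a colour of $D^\circ$ and $f$ is an edge of $\Lambda$.

To form $D_{j+1}$, replace each node of $D^\circ$ by a copy of $D_j$, entered at its first node and left at its last. Suppose the replaced node has colour $c$ and type $i$. In its copy, replace each node of colour $c'$ by a path on $\Delta$ nodes. Colour these nodes $(c,f)$, where $f$ runs over the edges of $\Lambda$ whose end on side $i$ is $c'$. Let $P_{j+1}(\alpha)$ follow $P^\circ(\alpha)$, and follow $P_j(\alpha)$ inside each copy.

By induction, $D_j$ is layered and has degrees at most 4. It has $(\Delta q^\circ)^j$ colours, and that many nodes on every route. Each colour is on at least one and at most $3^j$ nodes, and membership in $P_j(\alpha)$ depends on at most $2j$ variables. For property 4, the colour $(c,f)$ needs the equation of $c$, if any, and the equations of the two ends of $f$. Their number is at most $1+2(2^j-1)=2^{j+1}-1$.

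It remains to bound the number of distinct colours. Assume that routes of $D_j$ contain at most a fraction $p=p_j$ of its colours, which is true for $j=0$. A route of $D_{j+1}$ induces a route of $D^\circ$. Suppose $c$ occurs $n_c$ times on the latter, and consider the fraction of the colours $(c,\cdot)$ that are visited. It is 0 if $n_c=0$, and at most $p$ if $n_c=1$. If $n_c=2$, the two occurrences have different types. For some $a_1,a_2\le p$, the fraction is then at most
$$a_1+a_2-a_1a_2+\eta\ \le\ 2p-p^2+\eta\ \le\ 2p-p^2/2.$$
The average of $n_c$ is 1, and $n_c=2$ for at least $1/18$ of the colours. So the overall fraction is at most
$$p-\frac{p^2}{36}\le\frac{p}{1+p/36}=p_{j+1}.$$
Take $D=D_h$. ∎

*Proof of Lemma 4.8.* Let $M$ be a perfect matching with only admissible edges. Let $f(u,v)$ count its edges on the wire of $(u,v)$ that have labels $(u,v)$. Let $f(v)$ count its edges on colour wires that have both labels $v$.

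In an ordinary box, the label $v$ occurs equally often on both sides. The edges of $M$ inside the box also use it equally often on both sides. Applying this to the entry and exit boxes of the colour of $v$ gives
$$\sum_uf(u,v)=f(v)=\sum_uf(v,u).$$
The vertex labelled $s$ forces $f=1$ on the arc leaving $s$. Thus $f$ is an integral unit flow in an acyclic digraph, that is, a route. If colour $c$ occurs $n_c$ times on this route, then $M$ has exactly $n_c$ edges in class $c$.

Let $F\in\mathcal K_1$. It meets every class, so it costs at least $2\bar q$ if it meets $N_x$. Otherwise it contains a matching $M$ as above, and Lemma 4.7(2) gives
$$w_x(F)\ge\sum_c\max\{1,n_c\}=\bar q+|\{c:n_c=0\}|\ge(2-p_h)\bar q.$$
The sets $M_y$ show that $\mathcal K_2$ consists of the perfect matchings that meet all classes. Such a matching must meet $N_x$, because every route misses a colour. ∎

*Proof of Lemma 4.9.* Suppose colour $c$ occurs exactly once on $P(\alpha)$, at the node $v$. Then its entry box takes the option of the arc of $P(\alpha)$ entering $v$, and its exit box takes the option of the arc leaving $v$. Otherwise both boxes take option 0.

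Since $D$ is layered, an arc lies on a route exactly when both of its ends do. So the option of a box is determined by the membership of at most $5\cdot3^h$ nodes, and hence by at most $J$ variables.

Consider a wire, and suppose that the colours of its ordinary boxes occur exactly once on $P(\alpha)$. If it is a colour wire, its terminals have equal non-blank labels. If it is the wire of $(u,v)$, its terminals have labels $(u,v)$ when the arc lies on $P(\alpha)$, and $(\circ,\circ)$ otherwise. In all cases the edge between its terminals is admissible.

Let $I(\alpha)$ indicate that this edge is inadmissible. It depends on at most $2J$ variables. By Lemma 4.7(4), it vanishes whenever certain equations $e_1,e_2,\dots$, at most $2^{h+1}$ in number, all hold. Therefore
$$I=\sum_i\mathbf 1[e_i\text{ fails}]\cdot I\prod_{j<i}\mathbf 1[e_j\text{ holds}].$$
Each summand is the polynomial $\alpha_{i_1}\alpha_{i_2}\alpha_{i_3}-b$ of an equation times a polynomial of bounded degree. So $\tilde{\mathbb E}I=0$ for large $K$. Sum over all wires. ∎

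*Proof of Lemma 4.10.* Step (i) shows that one box nearly hides its option. Step (ii) applies this to all boxes in turn, and Step (iii) discards the terms of high degree.

*Step (i).* Fix an ordinary box with alphabet $\Sigma$. For a real function $f$ of its labelling, let $T_zf(y)$ be the expectation of $f$ given its arrangement $y$ and its option $z$. Norms of functions of $y$ are $L^2$ norms for the uniform distribution.

Let $\nu_0$ be the law of the labelling when $y$ is uniform and $z=0$. Let $\nu_1$ be the law obtained by choosing $n+1$ disjoint left–right pairs uniformly, labelling the pairs independently and uniformly, and leaving all other vertices blank. Put $\nu=\nu_0+\theta\nu_1$, a measure of mass $1+\theta$. We claim that
$$\|T_0f\|\le\|f\|_\nu,\qquad\|T_zf-T_0f\|\le\lambda\|f\|_\nu,\qquad\text{where }\lambda=\sqrt{\frac{2\kappa}{\theta n}}.\tag{6.1}$$
The first inequality is Jensen's.

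For the second, let $z\neq 0$ and regard the two terminals labelled by $z$ as pair number 0. Let $f_y(\omega_0,\dots,\omega_n)$ be the value of $f$ when pair $i$ has label $\omega_i$ and all other terminals are blank. Take the $\omega_i$ independent and uniform in $\Sigma$. Then $T_zf(y)$ and $T_0f(y)$ are two of the $|\Sigma|$ equally likely values of $\mathbb E[f_y\mid\omega_0]$, so
$$|T_zf(y)-T_0f(y)|^2\le2\kappa\operatorname{Var}\mathbb E[f_y\mid\omega_0].$$
The functions $\mathbb E[f_y\mid\omega_i]-\mathbb Ef_y$ are orthogonal projections of $f_y$ onto mutually orthogonal spaces. Hence
$$\sum_{i=0}^n\operatorname{Var}\mathbb E[f_y\mid\omega_i]\le\mathbb Ef_y^2.$$
Exchanging pairs 0 and $i$ permutes the arrangements, so all $n+1$ summands have the same average over $y$. It follows that
$$\|T_zf-T_0f\|^2\le\frac{2\kappa}{n+1}\,\mathbb E_{\nu_1}f^2\le\lambda^2\|f\|_\nu^2.$$
Applied entrywise, (6.1) also holds for matrix-valued functions with the Frobenius norm.

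*Step (ii).* Put $\tau=\theta/(\kappa\lambda)$, so that
$$\theta\tau=\big(\theta^5n/(2\kappa^3)\big)^{1/2}\ge1.$$
For each box, take a space with an orthonormal basis $(\mathbf e_z)$ indexed by its options. Set $\mathbf v_0=\mathbf e_0$, and $\mathbf v_z=\mathbf e_0+\tau^{-1/2}\mathbf e_z$ for $z\ne0$.

Number the boxes $1,\dots,\ell$, and let $T_{z_j}$ act on box $j$. Starting from $U^{(0)}(x)=U_x$, we construct psd-valued functions $U^{(j)}(y_1,\dots,y_j,x_{j+1},\dots,x_\ell)$ that do not depend on $z$ and satisfy
$$T_{z_j}\cdots T_{z_1}U^{(0)}=V^\top U^{(j)}V,\qquad V=\mathbf v_{z_j}\otimes\cdots\otimes\mathbf v_{z_1}\otimes I,\tag{6.2}$$
$$\|U^{(j)}\|\le(1+\theta)\|U^{(j-1)}\|.\tag{6.3}$$
The norm here is the $L^2$ norm of the Frobenius norm, with the uniform measure on each $y_i$ and the measure $\nu$ of its box on each $x_i$.

Given $U^{(j-1)}$, let $S_z=(T_zU^{(j-1)})^{1/2}$ for each option $z$ of box $j$. Form the block row
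$$R=\big[\,S_0\ \ \big(\sqrt\tau\,(S_z-S_0)\big)_{z\ne0}\,\big],$$
and set $U^{(j)}=R^\top R$. Then $R(\mathbf v_z\otimes I)=S_z$, which gives (6.2) by the linearity of $T_z$. Lemma 3.4 gives, pointwise,
$$\|U^{(j)}\|_F=\|RR^\top\|_F=\Big\|S_0^2+\tau\sum_{z\ne0}(S_z-S_0)^2\Big\|_F\le\|S_0^2\|_F+\tau\sum_{z\ne0}\|S_z^2-S_0^2\|_F.$$
There are at most $\kappa$ non-zero options. Taking $L^2$ norms and using (6.1) yields the factor $1+\tau\kappa\lambda=1+\theta$ in (6.3).

*Step (iii).* The blocks of $U^{(\ell)}(y)$ are indexed by pairs $(o,o')$ of option vectors. Define
$$\Xi_{o,o'}=\mathbb E_y\big\langle U^{(\ell)}_{o,o'}(y),W_y\big\rangle.$$
The matrix $\Xi$ is psd, because $U^{(\ell)}(y)$ and $W_y$ are. Put $\mathbf v(z)=\mathbf v_{z_\ell}\otimes\cdots\otimes\mathbf v_{z_1}$. Averaging the given factorization and using (6.2), we get
$$\mathrm{bad}(z)-\varepsilon_0=\mathbf v(z)^\top\Xi\,\mathbf v(z).$$
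The product measure on labellings has mass $(1+\theta)^\ell$. Hence (6.3) and the Cauchy–Schwarz inequality give $\|\Xi\|_F\le\beta(1+\theta)^{3\ell/2}$.

Let $|o|$ be the number of non-zero entries of $o$. Coordinate $o$ of $\mathbf v(z)$ equals
$$\tau^{-|o|/2}\prod_{j:\,o_j\ne0}\mathbf 1[z_j=o_j].$$
Obtain $\mathbf u(z)$ from $\mathbf v(z)$ by setting the coordinates with $|o|>k$ to zero. Then $g(z)=\mathbf u(z)^\top\Xi\,\mathbf u(z)$ is a sum of squares of the required kind. Since $\theta\tau\ge1$,
$$\|\mathbf v\|^2\le(1+\theta)^\ell,\qquad\|\mathbf v-\mathbf u\|^2\le\sum_{j>k}\binom\ell j\tau^{-j}\le(\theta\tau)^{-k}(1+\theta)^\ell.$$
Using $(1+\theta)^\ell\le e^k$, we conclude that
$$|\mathbf v^\top\Xi\mathbf v-\mathbf u^\top\Xi\mathbf u|\le2\|\Xi\|_F\|\mathbf v\|\,\|\mathbf v-\mathbf u\|\le2\beta\,e^{5k/2}(\theta\tau)^{-k/2}.$$
This is the stated bound. ∎

*Proof of Theorems 4.3 and 4.4.* Put $Y=m/q^{6-5/h}$. By taking $\gamma_h$ small, we may assume that $q$ and $Y$ exceed any given constants depending on $h$.

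*Parameters.* Choose $K=\Theta(q^{1/h})$ so that $\bar q+1\le q$ and $\bar q=\Theta(q)$. Set
$$n=\lfloor m/(4\bar q)\rfloor,\qquad k=\lfloor\gamma_0K/J\rfloor.$$
Since $m/q\ge Y$, we have $n\ge\kappa+2$. There are at most $(\kappa+2)\bar q$ wires. So $H$ has at most $3\bar qn\le m$ vertices on each side, and $O(\bar qn^2)=O(m^2/q)$ edges. Its system therefore has at most $q$ SSCCs, $m$ inputs and $m^2$ states, and it is structurally controllable by Lemma 4.6. Also $k=\Theta(q^{1/h})$, $k\le\ell$ and $\theta^5n=\Theta(Y)$, so Lemma 4.10 applies.

*A common estimate.* Let $\mathcal Q$ be a relaxation of size $r$ of either problem, and let $\varepsilon_0>0$. Suppose that for each labelling $x$ some affine function is non-negative on $\mathcal Q$ and takes the value $\mathrm{bad}(x,y)-\varepsilon_0$ at every $\mathbf 1_{M_y}$. These values are at most $m$, so Lemma 3.3 provides a factorization with $\beta=(r+1)m$.

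Let $g$ be given by Lemma 4.10. Then $g(z(\alpha))$ is a sum of squares of polynomials of degree at most $Jk\le\gamma_0K$, so $\tilde{\mathbb E}\,g(z(\alpha))\ge0$. By Lemma 4.9,
$$\varepsilon_0\le\tilde{\mathbb E}\big[g(z(\alpha))-\mathrm{bad}(z(\alpha))+\varepsilon_0\big]\le2^{K+1}(r+1)\,m\Big(\frac{2e^{10}\kappa^3}{\theta^5n}\Big)^{k/4}.$$
Since $K=O(k)$, there is a constant $\gamma'>0$ with $(r+1)/\varepsilon_0\ge(\gamma'Y)^{k/4}/m$. For large $q$ we have $k\ge16$ and $2qm\le2q^7Y\le2^kY$. Hence, for large $Y$,
$$\frac{r}{q\,\varepsilon_0}\ \ge\ \frac{(\gamma'Y/16)^{k/4}}{Y}\ \ge\ Y^{k/8-1}\ \ge\ Y^{k/16}\ \ge\ Y^{\gamma_hq^{1/h}}.\tag{6.4}$$

*Problem $(\mathcal P_1)$.* The costs $w_x$ are integers at most $q$. We have $\rho_h<2-p_h$, so for large $q$ Lemma 4.8 gives
$$w_x^\top\xi\ge(2-p_h)\bar q/\rho_h\ge\bar q+1\qquad\text{on }\mathcal Q.$$
By (4.1), the affine function $(w_x^\top\xi-\bar q-1)/\bar q$ is as required, with $\varepsilon_0=1/\bar q\ge1/q$. Now (6.4) proves Theorem 4.3.

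*Problem $(\mathcal P_2)$.* By Lemma 4.8, the function $\xi(N_x)-1/\rho$ is non-negative on $\mathcal Q$. Apply (6.4) with $h=1$ and $\varepsilon_0=1/\rho$ to obtain Theorem 4.4. ∎

*Proof of Corollary 4.5.* For (a), take $h=\lceil37/\varepsilon\rceil$. Then $\rho_h\ge2-\varepsilon$, $1/h\ge\varepsilon/38$ and $m/q^6\ge\sqrt m$.

For (b), use $h=1$, for which $\rho_1=39/38$, and note that $m/q\ge\sqrt m$. The upper bound is Proposition 4.1 with $\delta\le m$.

For (c), Proposition 4.1 handles bounded $q(\cdot)$. Suppose $q(\cdot)$ is unbounded. For $(\mathcal P_1)$ choose $h$ with $\rho_h\ge\rho$, and for $(\mathcal P_2)$ take $h=1$. Fix a large constant $q_0$, and apply the corresponding theorem with $q=q_0$ and $m\to\infty$. The resulting systems grow, so they eventually belong to the class. They have at most $2m^2$ states and inputs in total, and need size $\Omega(m^{\gamma_hq_0^{1/h}})$. Since $q_0$ is arbitrary, no polynomial bound holds. ∎
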